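# A finite-dimensional proof of the limit theorems for bridge estimators and the adaptive Lasso under heteroscedasticity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the limit theorems of Wagener and Dette (2011) for the Lasso, bridge estimators and the adaptive Lasso with estimated variance weights. After rescaling, each objective function and its limit belong exactly to one deterministic family with finitely many parameters. The parameters for which a minimizer lies in a given closed set form a closed set, so the portmanteau theorem yields the limit distribution. One argument covers the three penalties and both kinds of tuning. It requires no convergence of random functions, no argmin theorem for stochastic processes and no preliminary rate of convergence for the penalized estimator.

Keywords and Phrases: weighted least squares, Lasso, bridge estimators, adaptive Lasso, oracle property, portmanteau theorem.

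## 1 Introduction

In a sparse linear model with unequal error variances,

$$Y_i=x_i^T\beta_0+\sigma(x_i,\beta_0)\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

variables can be selected by bridge regression (Frank and Friedman (1993)), the Lasso (Tibshirani (1996)) or the adaptive Lasso (Zou (2006)). For constant variance the limit distributions of these estimators are due to Knight and Fu (2000) and Zou (2006). Wagener and Dette (2011) divided each residual by an estimate of its standard deviation and showed that the resulting limits are the same as for known variances. Their main result is Theorem 4.1, on the weighted Lasso. Their Theorems 4.3 and 4.4, whose proofs are omitted as analogous, contain five further limits, including the oracle property in the sense of Fan and Li (2001).

The established proofs first show that the rescaled objective function converges as a random function, and then transfer this convergence to the minimizers. For the transfer, Wagener and Dette (2011) cite an unpublished theorem of Geyer (1996) on convex processes. The convexity lemmas of Hjort and Pollard (1993) are a more elementary substitute when the criterion is convex with a finite limit, and they work through uniform convergence on compact sets. Non-convex penalties are treated by combining a rate of convergence with an argmin theorem such as that of Kim and Pollard (1990); see Ghosh et al. (2026) for a recent proof of this type. Limit functions that take the value $\infty$ need further care, as Amann and Schneider (2018) point out. Quaini and Trojani (2022) treat convex penalties jointly by means of proximal operators and limits of penalty functions.

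The purpose of this note is to show that the passage through random functions can be left out. We regard the scale of localization as one more parameter of the objective function, along with the Gram matrix, the score and the penalty coefficients. The limit problem is then simply the member of the family with scale zero, and each theorem reduces to finding the limit of a finite-dimensional parameter.

The ingredients are classical. The rescaling is that of Knight and Fu (2000). The closedness argument is the one behind the maximum theorem of Berge (1963), and the portmanteau theorem is also the usual last step in proofs of argmin theorems (van der Vaart and Wellner (1996), Theorem 3.2.2). The idea of linearizing the estimated weights is taken from Wagener and Dette (2011). None of these results is used as a black box. Our contribution is the reduction to a single finite-dimensional family, which we have not seen used for these theorems.

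Section 2 fixes the notation and Section 3 describes the reduction. The theorems are stated in Section 4, with the numbers they have in Wagener and Dette (2011). Two hypotheses used implicitly in that paper are made explicit here, and Section 5 shows that the statements are false without them. All proofs are in the Appendix.

## 2 Preliminaries

In model (1.1) the dimension $p$ is fixed and the $x_i\in\mathbb R^p$ are non-random. The $\varepsilon_i$ are independent with mean $0$ and variance $1$. We order the coordinates so that $\beta_{0,j}\neq0$ for $j\le k$ and $\beta_{0,j}=0$ for $j>k$. Accordingly, a vector $u$ has blocks $u(1)\in\mathbb R^k$ and $u(2)\in\mathbb R^{p-k}$, and $D_{11}$ is the upper left $k\times k$ block of a matrix $D$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix.

Let $\overline\beta$ and $\tilde\beta$ be preliminary estimators and let $\lambda_n\ge0$. The estimator $\widehat\beta_{wlse}$ is any measurable choice of a minimizer of

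$$L_n(\beta)=\sum_{i=1}^n\Big(\frac{Y_i-x_i^T\beta}{\sigma(x_i,\overline\beta)}\Big)^2+\sum_{j=1}^p\lambda_{nj}|\beta_j|^q . \tag{2.1}$$

The three cases of interest are

- the Lasso, with $q=1$ and $\lambda_{nj}=\lambda_n$;
- the bridge estimator, with $0<q<1$ and $\lambda_{nj}=\lambda_n$;
- the adaptive Lasso, with $q=1$ and $\lambda_{nj}=\lambda_n|\tilde\beta_j|^{-\gamma}$ for some $\gamma>0$.

We use the conventions $0^{-\gamma}=\infty$ and $\infty\cdot0=0$. With $z_i=x_i/\sigma(x_i,\beta_0)$ and $\rho_i=\sigma(x_i,\beta_0)^2/\sigma(x_i,\overline\beta)^2$, the Gram matrices and scores for the true and the estimated weights are

$$D_n=\frac1n\sum_{i=1}^n z_iz_i^T,\qquad W_n=\frac1{\sqrt n}\sum_{i=1}^n\varepsilon_iz_i,$$

$$\widehat D_n=\frac1n\sum_{i=1}^n\rho_iz_iz_i^T,\qquad \widehat W_n=\frac1{\sqrt n}\sum_{i=1}^n\rho_i\varepsilon_iz_i .$$

Besides Slutsky's lemma and the ordinary continuous mapping theorem, we use three textbook facts.

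**(A)** Random elements of a metric space satisfy $\xi_n\xrightarrow{\mathcal D}\xi$ if and only if $\limsup_n P(\xi_n\in K)\le P(\xi\in K)$ for every closed set $K$ (portmanteau theorem; Billingsley (1999), Theorem 2.1).

**(B)** For each $n$ let $\xi_{n1},\dots,\xi_{nn}$ be independent centered random vectors. If $\sum_i\operatorname{Cov}(\xi_{ni})\to D$ and $\sum_i\mathrm E[\|\xi_{ni}\|^2;\|\xi_{ni}\|>\eta]\to0$ for all $\eta>0$, then $\sum_i\xi_{ni}\xrightarrow{\mathcal D}\mathcal N(0,D)$ (Lindeberg's theorem; van der Vaart (1998), Proposition 2.27).

**(C)** A finite concave function on $\mathbb R^p$ is differentiable almost everywhere (Rockafellar (1970), Theorem 25.5). This fact is needed only for part (1) of Theorem 4.3.

## 3 Penalized least squares estimation

For $j\le k$ consider the difference quotient

$$\psi_j(s)=\frac{|\beta_{0,j}+s|^q-|\beta_{0,j}|^q}{s}\quad(s\ne0),\qquad \psi_j(0)=q|\beta_{0,j}|^{q-1}\operatorname{sgn}(\beta_{0,j}).$$

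It is continuous because $\beta_{0,j}\ne0$. It is also bounded, because $|\psi_j(s)|\le|s|^{q-1}\le1$ for $|s|\ge1$.

Let $\Theta$ be the set of all $\theta=(A,w,c,t)$, where $A$ is a symmetric positive definite $p\times p$ matrix, $w\in\mathbb R^p$, $c\in[0,\infty)^k\times[0,\infty]^{p-k}$ and $t\in[0,\infty)$. We equip $\Theta$ with coordinatewise convergence, which is metrizable, and define

$$F_\theta(u)=u^TAu-2u^Tw+\sum_{j\le k}c_ju_j\psi_j(tu_j)+\sum_{j>k}c_j|u_j|^q,\qquad u\in\mathbb R^p. \tag{3.1}$$

At $\beta=\beta_0+t_nu$, with $t_n>0$, the sum of squares in (2.1) equals $\sum_i\rho_i(\varepsilon_i-t_nz_i^Tu)^2$. Expanding the squares gives the exact identity

$$\frac{L_n(\beta_0+t_nu)-L_n(\beta_0)}{nt_n^2}=F_{\theta_n}(u), \tag{3.2}$$

where

$$\theta_n=\Big(\widehat D_n,\ \frac{\widehat W_n}{\sqrt n\,t_n},\ c_n,\ t_n\Big),\qquad 
c_{nj}=\begin{cases}\lambda_{nj}/(nt_n),&j\le k,\\ \lambda_{nj}/(nt_n^{2-q}),&j>k.\end{cases} \tag{3.3}$$

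Hence $\widehat u_n=(\widehat\beta_{wlse}-\beta_0)/t_n$ minimizes $F_{\theta_n}$. This presupposes that the weights are defined, that $\widehat D_n>0$ and that $\lambda_{nj}<\infty$ for $j\le k$. In all our applications these conditions hold with probability tending to one. Where they fail, we let $\theta_n$ be a fixed point of $\Theta$.

**Lemma 3.1** *Let $\theta_n\xrightarrow{\mathcal D}\theta$ in $\Theta$, and let $\widehat u_n$ minimize $F_{\theta_n}$ with probability tending to one. If $F_\theta$ has almost surely exactly one minimizer, then $\widehat u_n\xrightarrow{\mathcal D}\operatorname{argmin}(F_\theta)$.*

**Remark 3.2** On the subspace $\{u: u_j=0\text{ whenever }c_j=\infty\}$ the function $F_\theta$ is continuous and grows quadratically, and elsewhere it is infinite. Thus a minimizer always exists. Suppose that $t=0$, and that either $q=1$ or $c_j=\infty$ for all $j>k$. Then $F_\theta$ is strictly convex on this subspace, so the minimizer is unique.

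## 4 Weighted penalized least squares estimators

Conditions (i)–(iv) below are the assumptions (i)'–(iv)' of Wagener and Dette (2011).

(i) $D_n\to D>0$.

(ii) $\max_{i\le n}\|x_i\|^2/n\to0$.

(iii) On some ball $\|\beta-\beta_0\|\le r$, and uniformly in $x$, the function $\sigma(x,\beta)$ is bounded below by a positive constant and is twice differentiable in $\beta$ with bounded second partial derivatives.

(iv) $b_n(\overline\beta-\beta_0)=O_p(1)$ for a sequence with $b_n/n^{1/4}\to\infty$.

Neither $\sigma$ nor its gradient is assumed to be bounded. The errors in that paper are i.i.d. in the introduction and merely independent in Section 2. Independence alone does not justify its application of Lindeberg's theorem (see Example 5.1), so we state the following condition.

(v) The variables $\varepsilon_i^2$ are uniformly integrable. This holds automatically for i.i.d. errors.

Throughout, $W\sim\mathcal N(0,D)$.

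### 4.1 Conservative model selection

**Theorem 4.1** *Assume (i)–(v) and $\lambda_n/\sqrt n\to\lambda_0\in[0,\infty)$. For the weighted Lasso,*

$$\sqrt n(\widehat\beta_{wlse}-\beta_0)\xrightarrow{\mathcal D}\operatorname{argmin}(V), \tag{4.1}$$

*with*

$$V(u)=u^TDu-2u^TW+\lambda_0\sum_{j\le k}u_j\operatorname{sgn}(\beta_{0,j})+\lambda_0\sum_{j>k}|u_j| .$$

**Remark 4.2** Condition (v) enters the proofs only through its consequence $W_n\xrightarrow{\mathcal D}W$, and it may be replaced by this convergence everywhere. Conversely, this convergence is necessary. For $\lambda_n=0$, Lemma 7.1 shows under (i)–(iv) that

$$\sqrt n(\widehat\beta_{wlse}-\beta_0)=D^{-1}W_n+o_p(1),$$

while $\operatorname{argmin}(V)=D^{-1}W$. Our proof therefore covers every sequence of independent standardized errors for which Theorem 4.1 is true.

**Theorem 4.3** *Assume (i)–(v).*

*(1) If $0<q<1$ and $\lambda_n/n^{q/2}\to\lambda_0\in[0,\infty)$, then (4.1) holds for the weighted bridge estimator with*

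$$V(u)=u^TDu-2u^TW+\lambda_0\sum_{j>k}|u_j|^q .$$

*The minimizer of $V$ is almost surely unique.*

*(2) Let $a_n\to\infty$ and $(W_n,a_n(\tilde\beta-\beta_0))\xrightarrow{\mathcal D}(W,Z)$, and let $\lambda_na_n^\gamma/\sqrt n\to\lambda_0\in[0,\infty)$. If $\lambda_0=0$, suppose also that $P(Z_j=0)=0$ for $j>k$. Then (4.1) holds for the weighted adaptive Lasso with*

$$V(u)=u^TDu-2u^TW+\lambda_0\sum_{j>k}|Z_j|^{-\gamma}|u_j| .$$

In part (2) the original statement displays only the marginal convergence to $Z$. The law of $V$ depends on the joint law of $(W,Z)$, so the convergence has to be read jointly (see Example 5.2). The original requirement that $\tilde\beta$ be continuous in the data is not needed.

### 4.2 Consistent model selection

**Theorem 4.4** *Assume (i)–(v).*

*(1) If $\lambda_n/n\to0$ and $\lambda_n/\sqrt n\to\infty$, then for the weighted Lasso $(n/\lambda_n)(\widehat\beta_{wlse}-\beta_0)\xrightarrow{P}\operatorname{argmin}(V)$, with*

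$$V(u)=u^TDu+\sum_{j\le k}u_j\operatorname{sgn}(\beta_{0,j})+\sum_{j>k}|u_j| .$$

*(2) If $0<q<1$, $\lambda_n/\sqrt n\to0$ and $\lambda_n/n^{q/2}\to\infty$, then (4.1) holds for the weighted bridge estimator with*

$$V(u)=\begin{cases}u(1)^TD_{11}u(1)-2u(1)^TW(1),&u(2)=0,\\ \infty,&u(2)\neq0.\end{cases} \tag{4.2}$$

*(3) Let $a_n\to\infty$ and $a_n(\tilde\beta-\beta_0)=O_p(1)$. If $\lambda_n/\sqrt n\to0$ and $\lambda_na_n^\gamma/\sqrt n\to\infty$, then (4.1) holds for the weighted adaptive Lasso with $V$ as in (4.2).*

*In cases (2) and (3) the estimator has the oracle property:*

$$\sqrt n\big(\widehat\beta_{wlse}(1)-\beta_0(1)\big)\xrightarrow{\mathcal D}\mathcal N(0,D_{11}^{-1}),\qquad P\big(\widehat\beta_{wlse}(2)=0\big)\to1. \tag{4.3}$$

**Remark 4.5** In the original version of part (1) the two sums carry a factor $\lambda_0$ that is not defined there. Its value is $1$, as in Lemma 3.5 of the same paper. The second assertion in (4.3) does not follow from (4.1) alone, and we prove it separately.

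## 5 Examples

The following examples justify the two hypotheses that we have made explicit. In both, $p=1$, $x_i=1$, $\sigma\equiv1$ and $\overline\beta$ is the sample mean, so (i)–(iv) hold with $D=1$.

**Example 5.1** Let $\varepsilon_i$ take each of the values $\pm i$ with probability $1/(2i^2)$, and the value $0$ otherwise. These errors have mean $0$ and variance $1$. By the Borel–Cantelli lemma, almost surely only finitely many are non-zero. For $\lambda_n=0$ we obtain $\sqrt n(\widehat\beta_{wlse}-\beta_0)=W_n\to0$ almost surely, whereas $\operatorname{argmin}(V)\sim\mathcal N(0,1)$. Thus Theorem 4.1 fails for general independent errors.

**Example 5.2** Take standard normal errors, $\beta_0=0$, $\gamma=1$, $a_n=\sqrt n$ and $\lambda_n=\lambda_0>0$. Let $\tilde\beta=n^{-1}\sum_iY_i$ for even $n$ and $\tilde\beta=n^{-1}\sum_i(-1)^iY_i$ for odd $n$. This estimator is continuous in the data, and $Z_n=\sqrt n\tilde\beta\sim\mathcal N(0,1)$ for every $n$. The adaptive Lasso is given by

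$$\sqrt n\,\widehat\beta_{wlse}=\operatorname{sgn}(W_n)\Big(|W_n|-\frac{\lambda_0}{2|Z_n|}\Big)_+ .$$

Its limit law along even $n$ has mass $P(2W^2\le\lambda_0)$ at zero. Along odd $n$ the mass is $P(2|WZ|\le\lambda_0)$, with $Z$ an independent copy of $W$. Since $\mathrm EW^2=1\neq2/\pi=\mathrm E|WZ|$, these masses differ for some $\lambda_0$. For that value there is no limit distribution.

## 6 Conclusions

All six limit statements follow from the identity (3.2), one compactness argument and one estimate for the weights. The compactness argument replaces Geyer's theorem, and it treats non-convex penalties and infinite limit functions with no additional step. It concerns deterministic sequences, so tightness of the estimator is a consequence of the proof and need not be shown beforehand. The error caused by estimating the weights is bounded by one variance and one expectation. This removes the second central limit theorem, the Cramér–Wold step and the law of large numbers from the original proof. The method relies on compactness in $\mathbb R^p$ and, like the theorems themselves, is restricted to fixed dimension.

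## 7 Appendix: Proofs

**Proof of Lemma 3.1:** Fix a closed set $K\subset\mathbb R^p$, and let $K^*\subset\Theta$ be the set of parameters for which (3.1) has a minimizer in $K$. We claim that $K^*$ is closed.

Let $\theta^m\to\theta^*$ be a deterministic sequence in $\Theta$, and let $u^m\in K$ minimize $F_{\theta^m}$. The functions $\psi_j$ are bounded and the last sum in (3.1) is non-negative. Hence there are constants $a,b>0$, independent of $m$, such that

$$0=F_{\theta^m}(0)\ge F_{\theta^m}(u^m)\ge a\|u^m\|^2-b\|u^m\| .$$

So $(u^m)$ is bounded, and after passing to a subsequence $u^m\to u^*\in K$. For every $v\in\mathbb R^p$,

$$F_{\theta^*}(u^*)\le\liminf_m F_{\theta^m}(u^m)\le\lim_m F_{\theta^m}(v)=F_{\theta^*}(v).$$

The two outer relations hold term by term. The only term that need not converge to its counterpart is $c^m_j|u^m_j|^q$ with $c_j^*=\infty$ and $u_j^*=0$, and this term is non-negative while its counterpart is $0$. Thus $u^*$ minimizes $F_{\theta^*}$, which proves the claim.

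By (A),

$$\limsup_nP(\widehat u_n\in K)\le\limsup_nP(\theta_n\in K^*)\le P(\theta\in K^*)=P(\operatorname{argmin}(F_\theta)\in K).$$

Since $K$ was arbitrary, the converse direction of (A) gives the assertion. □

**Lemma 7.1** *Under (i)–(iv), $\widehat D_n-D_n=o_p(1)$ and $\widehat W_n-W_n=o_p(1)$. If (v) also holds, then $W_n\xrightarrow{\mathcal D}W$, and hence $(\widehat D_n,\widehat W_n)\xrightarrow{\mathcal D}(D,W)$.*

**Proof:** Put $s_i(h)=\sigma(x_i,\beta_0+h)/\sigma(x_i,\beta_0)$ and $g_i=\nabla s_i(0)$. By (iii) and Taylor's formula there is a constant $M$ such that

$$|s_i(h)-1-g_i^Th|\le M\|h\|^2\qquad\text{for all } i \text{ and all } \|h\|\le r .$$

Since $s_i(h)>0$, we have $-g_i^Th\le1+Mr^2$ on this ball, so $\|g_i\|\le G:=(1+Mr^2)/r$. (This is the familiar argument behind the Landau–Glaeser inequality.)

Now take $h=\overline\beta-\beta_0$, which is $o_p(n^{-1/4})$ by (iv). Because $s^{-2}=1-2(s-1)+O((s-1)^2)$ as $s\to1$,

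$$\rho_i=s_i(h)^{-2}=1-2g_i^Th+R_i,\qquad \max_{i\le n}|R_i|=o_p(n^{-1/2}).$$

It follows that $\|\widehat D_n-D_n\|\le\max_i|\rho_i-1|\operatorname{tr}D_n=o_p(1)$ and

$$\|\widehat W_n-W_n\|\le2\|h\|\cdot\Big\|\frac1{\sqrt n}\sum_{i=1}^n\varepsilon_iz_ig_i^T\Big\|+\sqrt n\max_i|R_i|\cdot\frac1n\sum_{i=1}^n|\varepsilon_i|\,\|z_i\| .$$

In both products the first factor is $o_p(1)$. The second factors are $O_p(1)$, because the matrix norm has second moment at most $G^2\operatorname{tr}D_n$ and the average has mean at most $(\operatorname{tr}D_n)^{1/2}$. This proves the first assertion.

Finally, $\delta_n=\max_i\|z_i\|/\sqrt n\to0$ by (ii) and (iii). For $\xi_{ni}=\varepsilon_iz_i/\sqrt n$ the covariances add up to $D_n$, and the Lindeberg sum in (B) is at most $\operatorname{tr}D_n\cdot\sup_i\mathrm E[\varepsilon_i^2;|\varepsilon_i|>\eta/\delta_n]$. This tends to $0$ by (v), so $W_n\xrightarrow{\mathcal D}W$. □

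**Proof of Theorem 4.1:** For $t_n=n^{-1/2}$ the parameter (3.3) becomes

$$\theta_n=(\widehat D_n,\widehat W_n,c_n,n^{-1/2}),\qquad c_{nj}=\begin{cases}\lambda_{nj}/\sqrt n,&j\le k,\\ \lambda_{nj}/n^{q/2},&j>k.\end{cases} \tag{7.1}$$

For the Lasso all $c_{nj}$ tend to $\lambda_0$, so Lemma 7.1 gives $\theta_n\xrightarrow{\mathcal D}\theta=(D,W,(\lambda_0,\dots,\lambda_0),0)$. We have $F_\theta=V$, and the minimizer is unique by Remark 3.2. Lemma 3.1 now yields (4.1). □

**Proof of Theorem 4.3:** We use (7.1) again. In both parts $\lambda_n/\sqrt n\to0$, and in part (2) also $\tilde\beta\xrightarrow{P}\beta_0$. Therefore $c_{nj}\xrightarrow{P}0$ for $j\le k$. By Lemmas 3.1 and 7.1 it remains to find the limits of the $c_{nj}$ for $j>k$, jointly with $W_n$, and to check uniqueness.

(1) Here $c_{nj}\to\lambda_0$ for $j>k$, so $F_\theta=V$. The function

$$\mu(w)=\min_u\Big\{u^TDu-2u^Tw+\lambda_0\sum_{j>k}|u_j|^q\Big\}$$

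is finite, and it is concave as a minimum of affine functions. If $u$ attains the minimum at $w$, then $\mu(w')\le\mu(w)-2u^T(w'-w)$ for all $w'$. Wherever $\mu$ is differentiable this forces $u=-\nabla\mu(w)/2$. Since $W$ has a density, (C) shows that $V$ has almost surely only one minimizer. (This envelope argument is standard; see Cox (2020) for more general uniqueness results.)

(2) For $j>k$ we have

$$c_{nj}=\frac{\lambda_na_n^\gamma}{\sqrt n}\,|a_n\tilde\beta_j|^{-\gamma}. \tag{7.2}$$

The map $(\kappa,z)\mapsto\kappa|z|^{-\gamma}$ from $[0,\infty)\times\mathbb R$ to $[0,\infty]$ is continuous except at $(0,0)$, and $(\lambda_0,Z_j)\ne(0,0)$ almost surely. Hence these coefficients converge in distribution to $\lambda_0|Z_j|^{-\gamma}$, jointly with each other and with $W_n$. Thus $F_\theta=V$, and Remark 3.2 gives uniqueness. □

**Proof of Theorem 4.4:** For part (1) choose $t_n=\lambda_n/n$ in (3.3). By Lemma 7.1,

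$$\theta_n=\Big(\widehat D_n,\frac{\sqrt n}{\lambda_n}\widehat W_n,(1,\dots,1),\frac{\lambda_n}{n}\Big)\xrightarrow{P}\theta=(D,0,(1,\dots,1),0),$$

and $F_\theta=V$. Remark 3.2 and Lemma 3.1 give convergence in distribution to the constant $\operatorname{argmin}(V)$, and therefore convergence in probability.

For parts (2) and (3) use (7.1). As in the preceding proof, $c_{nj}\xrightarrow{P}0$ for $j\le k$. For $j>k$ we have $c_{nj}\xrightarrow{P}\infty$. This is assumed in part (2), and in part (3) it follows from (7.2) and $a_n\tilde\beta_j=O_p(1)$. So $F_\theta$ is the function (4.2), whose unique minimizer has blocks $D_{11}^{-1}W(1)\sim\mathcal N(0,D_{11}^{-1})$ and $0$. Lemma 3.1 gives (4.1) and the first assertion in (4.3).

For the second assertion we use the usual comparison along one coordinate. Fix $j>k$ and write $\widehat u=\widehat u_n$, which is $O_p(1)$ by (4.1). Replacing $\widehat u_j$ by $0$ cannot decrease $F_{\theta_n}$, so

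$$c_{nj}|\widehat u_j|^q\le\widehat u_jS_{nj},\qquad S_{nj}=2(\widehat W_n-\widehat D_n\widehat u)_j+(\widehat D_n)_{jj}\widehat u_j=O_p(1).$$

Consequently $P(\widehat u_j\ne0)\le P\big(c_{nj}\le|\widehat u_j|^{1-q}|S_{nj}|\big)\to0$, because $c_{nj}\xrightarrow{P}\infty$. □
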